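\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\DeclareMathOperator{\E}{E}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vl}{\underline v}
\newcommand{\vh}{\overline v}
\newcommand{\fl}{\underline f}
\newcommand{\fh}{\overline f}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title[After the Auction Fails]{After the Auction Fails:\\ Relisting without Commitment under\\ Precise Signals or Many Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper adds relisting to the first-price procurement auction with selective entry. After each failure the government sets a new reserve price, without commitment, and firms may delay both entry and bidding. We assume that the project is worth more than the highest completion cost plus the entry cost and that reserve prices lie on a fine grid, and we study all symmetric perfect Bayesian equilibria. With any fixed number of two or more firms, surplus converges to the first best as signals become precise and relisting becomes fast. In this limit the auction fails many times and is finally awarded on a single bid. With any signal structure, the government's gain from committing to a reserve policy vanishes as the number of firms grows. Efficiency can fail with few firms and uninformative signals. Relisting does not rescue a two-bid requirement: if signals are sufficiently precise and failed bids stay sealed, no firm ever enters.
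\vspace{1ex}

{\footnotesize \noindent \textsc{Keywords}: Procurement auctions; auction failure; relisting; selective entry; limited commitment; Coase conjecture}

{\footnotesize \noindent \textsc{JEL Classification}: C73; D44; D82; H57}
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A government whose procurement auction fails usually still needs the work done. It can advertise the contract again on better terms, and firms know this. A reserve price is then only an opening offer. A firm deciding whether to pay for a cost estimate must weigh the current letting against the next one.

\citet{MMX} compare reserve prices with bid requirements, which cancel an auction that attracts fewer than two bids. They find that reserve prices can lower both procurement costs and the probability of failure, particularly when firms have informative signals before they enter. In their model, failure is final. They single out the dynamics after failure, in a model with endogenous entry, as an open problem. The problem bears directly on their conclusion. A reserve price that will be raised tomorrow may lose its force, and a failure that is repaired tomorrow may cost very little.

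This paper studies that dynamic game. Each firm has a private signal about its cost and can learn the cost by paying an entry cost $\kappa$ at a letting of its choice. It keeps what it learns and may bid then or later. The government announces a new reserve price after every failure and cannot commit to future ones. The common discount factor between lettings is $\delta$. We assume that the project is worth completing even at the highest cost, and that reserve prices lie on a finite grid whose step is small. We prove that symmetric perfect Bayesian equilibria exist, and our results hold for all of them, stationary or not.

Our main result is that relisting is nearly efficient when it is fast and signals are precise (Theorem \ref{t:precise}). This holds for any fixed number $n\geq2$ of firms. In the limit, the contract goes to the lowest-cost firm, no real time is lost, and only one firm bids and bears the entry cost. The government pays, in expectation, the second-lowest cost plus $\kappa$. A single letting with symmetric entry cannot approach this outcome, because it must risk either no entry or duplicated entry. With perfect signals and a fine enough grid, the surplus lost under relisting is of order exactly $\sqrt{1-\delta}$.

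The efficient limit looks poor by the usual performance measures. Any fixed number of initial lettings all fail with probability approaching one, and the contract is almost always awarded on a single bid. The government raises the reserve price in small steps, and each failure tells the firms that no rival is much stronger than they are. The sole bidder's price is held down by rivals who would enter at the next few lettings.

Our second result allows any signal structure and lets the number of firms grow (Theorem \ref{t:large}). At every discount factor, the government's equilibrium payoff converges to the most that it could obtain by committing to a reserve policy, given symmetric behavior by the firms. The limit solves a single equation, and it approaches the first best as $\delta\uparrow1$. Some condition such as precise signals or many firms is needed for efficiency. We give an example with two firms and uninformative signals in which every equilibrium is inefficient by a fixed amount, however fast relisting is.

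Bid requirements do not share these properties (Proposition \ref{p:requirement}). If signals are sufficiently precise and the bids from failed lettings stay sealed, nobody ever enters in any Nash equilibrium. For arbitrary signals, the need for a second entrant keeps surplus a fixed distance below what reserve prices deliver in large markets with fast relisting.

Our paper contributes to two literatures. The first studies entry in auctions. \citet{Sam} and \citet{LS} treat perfectly informative and uninformative signals, and \citet{Ye}, \citet{MSX}, \citet{GL}, and \citet{GLL} treat the cases in between. It is known that sequential procedures can economize on entry costs when the rules are fixed in advance. \citet{CSZ} design such procedures, and \citet{KWW} show that a Dutch auction among symmetric bidders implements the efficient search of \citet{Wei}. The outcome in our main theorem is the procurement counterpart of theirs. Our contribution is that it arises in every symmetric equilibrium when the auctioneer is not bound to any price path. The closest work on relisting is by \citet{DZ}, who show that recurring auctions sort entrants over time and characterize optimal reserve price sequences, and by \citet{BS}, who study costly entry when a failed auction is followed by one without a reserve price. \citet{LLX} document strategic delay in judicial sales.

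The second literature studies auctions without commitment, where participation is typically free \citep{MV,Skr,LMSZ}. In \citet{MV}, frequent relisting drives revenue to that of an immediate auction without a reserve price. \citet{LMSZ} use the option of running that auction as a floor on the auctioneer's payoff at every history. We borrow the idea of a payoff floor, together with induction on the mass of remaining types from the bargaining literature \citep{FLT,GSW}. Entry costs create two difficulties. An immediate auction is no longer efficient, so the floor must be secured by a long sequence of deviations. In addition, with imperfect signals the remaining firms are a mixture of informed and uninformed types, so failure does not simply truncate the cost distribution. We deal with this through an approximate version of the skimming property (Lemma \ref{l:skim}).

Section \ref{sec:background} discusses the setting, and Section \ref{sec:model} sets up the game. Sections \ref{sec:signals} and \ref{sec:large} treat precise signals and large markets. Section \ref{sec:formats} compares the two formats. Proofs are in the Appendix.

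\section{Background}\label{sec:background}

Procurement rules often leave relisting to the agency's judgment. The Texas rules described by \citet{MMX}, for example, provide for rejecting a low bid above the agency's estimate if advertising again is expected to produce a significantly lower one. This discretion motivates our assumption that the government cannot commit.

\citet{MMX} distinguish two kinds of relisting. Highway projects are often redesigned before they are advertised again, so that firms treat them as new. Elsewhere the same object returns unchanged. We study the second case, in which private information persists and firms have a reason to wait. Our results are theoretical, and we do not claim that the limits below are accurate at the parameter values estimated for Texas.

\section{Model and auction formats}\label{sec:model}

\subsection{Model}

The government values a project at $w$. Each of $n\geq 2$ firms has a signal $S_i$, uniform on $[0,1]$, and a completion cost $V_i$. The pairs $(S_i,V_i)$ are i.i.d.\ and are drawn once. A firm observes its signal for free and learns its cost by paying $\kappa>0$, which we call entering. Let $F(v)$ and $F(v\mid s)$ be the marginal and conditional CDFs of costs. The following assumption is maintained throughout.

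\begin{assumption}\label{a:main}
\begin{enumerate}[(i)]
\item[]
\item $F$ has support $[\vl,\vh]\subset[0,\infty)$, on which it has a Lipschitz density $f$ with $0<\fl\leq f\leq\fh$.
\item $F(v\mid s)$ is non-increasing in $s$.
\item $\gamma\coloneqq w-\kappa-\vh>0$.
\end{enumerate}
\end{assumption}

Part (ii) says that a low signal is good news. It allows both uninformative and perfectly informative signals. Part (iii) is the ``gap'' condition of the bargaining literature.

Lettings take place at dates $t=0,1,\ldots$ until the contract is awarded. All parties are risk-neutral and have discount factor $\delta\in(0,1)$. Let $\tau$ be the award date, $V^*$ the winner's cost, $b^*$ the price, and $N$ the number of bids at date $\tau$. Let $e_i$ be the date on which firm $i$ enters. A date that never arrives is $\infty$, and $\delta^\infty=0$. The government's payoff and total surplus are
\[
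\Pi\coloneqq\E[\delta^\tau(w-b^*)],\qquad
W\coloneqq\E\Big[\delta^\tau(w-V^*)-\kappa\sum_i\delta^{e_i}\Big].
\]
We write $V_{(1)}$ and $V_{(2)}$ for the lowest and second-lowest of all $n$ costs, and $\E[Z;A]$ for $\E[Z\one_A]$.

\subsection{Reserve price format}

At date $t$, the government announces a reserve price $r_t$ from a finite set $\mathcal R\subset[0,w]$. The set contains $0$ and $w$, and its consecutive points are at most $g$ apart. Each firm that has not yet entered may then enter, unobserved by the others. Each firm that has entered, now or earlier, may submit a sealed bid in $[0,r_t]$ at no further cost. The lowest bidder wins and is paid its bid, with ties broken at random. If nobody bids, the letting fails and play moves to date $t+1$. Only reserve prices and failures are public.

An \emph{equilibrium} is a perfect Bayesian equilibrium in which all firms use the same, possibly mixed, strategy. Strategies may depend on the entire history. We require optimality after every sequence of reserve prices, on or off the government's equilibrium path, at which the earlier failures have positive probability under the firms' strategy. Beliefs at these histories follow Bayes' rule. Because $n\geq2$, no single player can reach any other history by deviating.

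Fix a sequence of reserve prices, and let $t_i$ be the date on which firm $i$ would bid if no rival bid earlier. Define
\[
m_t\coloneqq\Pr[t_i\geq t],\qquad A_t(v)\coloneqq\Pr[t_i=t,\ V_i\leq v],\qquad x_t(v)\coloneqq(m_t-A_t(v))^{n-1}.
\]
Here $m_t$ depends on $r_0,\ldots,r_{t-1}$, and $A_t$ also depends on $r_t$. Letting $t$ is held with probability $m_t^n$. We call a firm's payoff at letting $t$ \emph{weighted} when it is multiplied by $m_t^{n-1}$, the probability that no rival has bid earlier.

\begin{proposition}\label{p:basic}
An equilibrium exists. In any equilibrium, the following hold whenever $m_t>0$.
\begin{enumerate}[(a)]
\item For every real $v$, the highest weighted payoff from submitting a bid with cost $v$ is
$B_t(v)\coloneqq\int_v^{r_t}x_t(u)du$.
An optimal bid wins exactly when no rival with a lower cost bids, up to a null event.
\item Conditional on letting $t$ being held, the expected saving relative to the reserve price is
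\begin{equation}\label{eq:saving}
\E[(r_t-b^*)\one(\tau=t)\mid\tau\geq t]=\int_0^{r_t}\Pr\big[\mathrm{Bin}(n,A_t(v)/m_t)\geq2\big]dv.
\end{equation}
\end{enumerate}
\end{proposition}

Bidding within a letting is thus standard. The difficulty lies in determining who enters, who bids, and when.

\subsection{Bid requirement format}

Under this format, a letting fails unless it receives at least two bids. Bids may not exceed $w$, and the government may also announce lower reserve prices. Bids from a failed letting are returned unopened, although their number and the identities of the bidders may be published. A firm that has entered may bid again at no cost. The rest of the game is unchanged. We return to this format in Section \ref{sec:formats}.

\section{Role of signal informativeness}\label{sec:signals}

We measure the noise in the signals by
\[
\eta\coloneqq\operatorname*{ess\,sup}_s\ \E\big[\,|V-\E[V\mid S]|\ \big|\ S=s\big].
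\]
The model of \citet{Sam} has $\eta=0$. Since the winner must have entered, no procedure generates more surplus than
\[
W^*\coloneqq w-\kappa-\E[V_{(1)}].
\]

\begin{theorem}\label{t:precise}
Suppose that Assumption \ref{a:main} holds, and let $\xi\coloneqq\sqrt{1-\delta}+\eta^{1/4}+g$. There are constants $c,C>0$, depending only on $(n,F,\kappa,w)$, such that every equilibrium of the reserve price format satisfies:
\begin{enumerate}[(a)]
\item $c\sqrt{1-\delta}\leq W^*-W\leq C\xi$.
\item $\big|\Pi-(w-\kappa-\E[V_{(2)}])\big|\leq C\xi$.
\item $\E[1-\delta^\tau]\leq C\xi$ and $\Pr[\tau<\infty,\ N=1]\geq1-C\xi$.
\item $\Pr[\tau<k]\leq C\sqrt{k\xi}$ for every integer $k\geq1$.
\end{enumerate}
\end{theorem}

The constants do not depend on the signal structure, the discount factor, the grid, or the equilibrium. The limits $\delta\uparrow1$, $\eta\downarrow0$, and $g\downarrow0$ can therefore be taken in any order.

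Parts (c) and (d) say that the number of failures diverges while the cost of the resulting delay vanishes. The square root reflects a trade-off between delay and duplicated entry. If each letting succeeds with probability $p$, delay costs an amount of order $(1-\delta)/p$, and duplicated entry costs an amount of order $\kappa p$. The sum is smallest when $p$ is of order $\sqrt{1-\delta}$. When $\eta=0$ and $g\leq\sqrt{1-\delta}$, every equilibrium attains this order of loss.

The proof has two steps. First, a firm that waits can expect little more than its cost advantage over its best remaining rival, whatever it believes about future reserve prices. Firms therefore respond to a slowly rising reserve price, and the government can secure nearly the payoff of a Dutch auction after any history. Second, this floor rules out delay. Delay benefits the government only by reducing information rents. Over a narrow band of costs, the rents saved are smaller than the value lost by postponing the project. We apply this observation to one band at a time, starting from the highest costs.

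When the project is valuable enough, the payoff in part (b) is also the best available with commitment. Suppose that $\eta=0$, that $\psi(v)\coloneqq v+F(v)/f(v)$ is increasing, and that $w\geq\kappa+\psi(\vh)$. By the envelope argument of \citet{Mye}, any mechanism with voluntary participation gives the government at most $\E[\delta^\tau(w-\kappa-\psi(V^*))]$. This is at most $w-\kappa-\E[\psi(V_{(1)})]=w-\kappa-\E[V_{(2)}]$.

The theorem does not extend to arbitrary signals.

\begin{proposition}\label{p:example}
Let $n=2$, $w=2$, and $\kappa=1/8$, and let $V$ be uniform on $[0,1]$ and independent of $S$. For every $\delta$ and $\mathcal R$, in every equilibrium of the reserve price format both firms enter at date $0$ and the contract is awarded at once. Surplus is $1/24$ below that of an undiscounted sequential search.
\end{proposition}

In this example a high reserve price attracts both firms, and their bids do not reflect the entry costs they have sunk. The government prefers this to efficient search, for the reason identified by \citet{BK}. Precise signals remove this option, because firms that know they will lose stay out.

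\section{Large markets}\label{sec:large}

We now fix any signal structure and let $n$ grow. Entrants then come from the firms with the best signals. Let $F_0$ be the right-continuous version of $\lim_{s\downarrow0}F(\cdot\mid s)$, and define $\sigma$ and $D$ by
\[
\int_0^\sigma F_0(v)dv=\kappa,\qquad D\coloneqq\int_0^\sigma F_0^2(v)dv>0.
\]
The number $\sigma<w$ is the reservation value of \citet{Wei}. It is the lowest expected sum of completion and entry costs attainable by searching, without delay, through an unlimited supply of firms with cost distribution $F_0$. Thus $w-\sigma$ is the first-best surplus in a large market. Let
\[
\Psi(r,k)\coloneqq\max_{\mu\geq0}\Big\{\int_0^r\big(1-e^{-\mu F_0(v)}\big)dv-\mu k\Big\}.
\]
This is the largest surplus from one letting with a Poisson number of entrants, entry cost $k$, and a fallback that costs $r$. Let $J=J(\delta)$ be the solution of
\begin{equation}\label{eq:J}
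(1-\delta)J=\Psi(w-\delta J,\kappa).
\end{equation}
The solution is unique and lies in $(0,w]$, because the left side increases in $J$, the right side does not, and $\Psi(w,\kappa)>0$. Put $r^*\coloneqq w-\delta J$, and let $\mu^*$ be the unique maximizer in $\Psi(r^*,\kappa)$.

\begin{theorem}\label{t:large}
Suppose that Assumption \ref{a:main} holds. In the reserve price format, let $n\to\infty$ and $g\to0$. The discount factor may vary with $n$ but is bounded away from zero.
\begin{enumerate}[(a)]
\item Under any reserve policy and any common strategy of the firms, whether or not in equilibrium, $W\leq J(\delta)+O(1/n)$.
\item In every sequence of equilibria, $\Pi-J(\delta)\to0$ and $W-J(\delta)\to0$.
\item If $\delta$ is fixed and $F_0$ is continuous at $r^*$, the equilibrium number of bids at the first letting converges in distribution to a Poisson variable with mean $\mu^*F_0(r^*)$.
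\end{enumerate}
Moreover, as $\delta\uparrow1$,
\begin{equation}\label{eq:sqrt}
w-\sigma-J(\delta)\sim\frac{\sqrt{2(1-\delta)(w-\sigma)D}}{F_0(\sigma)},\qquad
\mu^*\sim\sqrt{\frac{2(1-\delta)(w-\sigma)}{D}}.
\end{equation}
\end{theorem}

Firms can always stay out, so part (a) bounds the government's payoff under commitment as well. Part (b) then shows that commitment has no value in the limit. As in \citet{LS}, entry dissipates the firms' rents. Here it also dissipates the value of waiting, because a firm that has not entered expects to share any better future terms with many others.

Part (c) gives the limiting probability $\exp(-\mu^*F_0(r^*))$ that the first letting fails. By \eqref{eq:sqrt}, this probability tends to one as $\delta\uparrow1$, while the government's payoff tends to the first-best surplus.

\section{Format comparisons}\label{sec:formats}

\citet[Proposition 4.1]{MMX} show that, in a single auction with a bid requirement, the marginal entrant's revenue vanishes as signals become perfectly informative. One might expect relisting to help, since a lone entrant can wait for a second one. The next result limits what it can achieve.

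\begin{proposition}\label{p:requirement}
Suppose that Assumption \ref{a:main} holds. Under the bid requirement format, for every $n$ and $\delta$:
\begin{enumerate}[(a)]
\item If $\eta\leq\kappa e^{-8w/\kappa}$, then with probability one no firm ever enters in any Nash equilibrium, symmetric or not.
\item For any signal structure and any strategies, $W\leq\max\{w-\sigma-D,0\}$.
\end{enumerate}
\end{proposition}

The threshold in part (a) is conservative, but it does not depend on the number of firms or the speed of relisting. The two formats are therefore ranked in both of our limits. With precise signals and fast relisting, reserve prices set without commitment deliver nearly the first-best surplus, and a bid requirement delivers nothing. With many firms and fast relisting, reserve prices give the government nearly $w-\sigma$ for any signal structure. Under a bid requirement, even total surplus falls short of $w-\sigma$ by at least $\min\{D,w-\sigma\}$.

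\section{Conclusion}

When the same contract can be relisted quickly, a high failure rate and a high share of single-bid awards need not indicate weak competition. With precise signals, both are features of equilibria that are nearly first best. A bid requirement forbids exactly the awards through which these equilibria save on entry costs.

We have not characterized equilibrium with few firms and noisy signals, and Proposition \ref{p:example} shows that the answer there can be different. Our results on reserve prices also rely on symmetric behavior and on the project being worth completing at every cost. Asymmetric firms, and projects that may be efficiently abandoned, remain open.

\appendix
\section{Proofs of the main results}

Under the reserve price format, the government observes only failures. We can therefore draw its entire path of reserve prices in advance, independently of the firms' types. Conditional on that path, the firms' planned actions are i.i.d. We write $Q_t\coloneqq m_{t+1}^{n-1}$.

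\begin{proof}[Proof of Proposition \ref{p:basic}]
We first prove (a) and (b), normalizing $m_t=1$. A bid ends the game, so its payoff is $(b-v)$ times its probability of winning. By symmetry, almost every submitted bid wins with positive probability. Bids are therefore at least costs, and revealed preference shows that they are non-decreasing in costs. An atom in the bid distribution would consist almost surely of firms with costs strictly below it, and these firms would gain by undercutting. Hence there are no atoms, and the lowest-cost bidder wins.

The highest payoff from bidding is convex in $v$, vanishes at $r_t$, and has slopes in $[-1,-Q_t]$. At almost every bidder's cost, $-x_t(v)$ is a subgradient. The function $x_t$ is continuous, runs from $1$ to $Q_t$, and is constant on intervals without bidders. Convexity thus forces the slope to be $-x_t$ everywhere, which gives (a). When $x_t(v)>0$, the optimal bid is $\E[\min\{r_t,M\}\mid M>v]$, where $M$ is the lowest cost among the rivals who bid ($M=\infty$ if none does). The expected price is therefore that of a second-price auction, which gives (b). Conversely, for any continuous $A_t$ that is constant above $r_t$, these bids are best responses to one another by the usual argument \citep[Chapter 2]{Kri}.

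For existence, let $h$ range over the countably many finite sequences of reserve prices. A \emph{plan} specifies the probability $\lambda_h(s)\geq0$ of entering at the last letting of $h$ given $S=s$, and the probability $\nu_h(v)\geq0$ of bidding there given $V=v$, if no rival bids earlier. We require $\nu_h=0$ above the current reserve price, and
\[
\sum_{h'\preceq h}\lambda_{h'}(s)\leq1,\qquad
\sum_{h'\preceq h}\nu_{h'}(v)\leq\E\Big[\sum_{h'\preceq h}\lambda_{h'}(S)\ \Big|\ V=v\Big],
\]
where the sums run over the initial segments of $h$. Every plan is generated by a strategy. The plans form a convex, compact, metrizable set in the product of the weak-$*$ topologies of $L^\infty$. The government's behavior strategies form such a set in the product topology.

A plan determines $m_h$ and $A_h(v)=\int_{\vl}^v\nu_h\,dF$. These functions are equicontinuous, so $A_h$ and $B_h$ depend continuously on the plan in the uniform norm. By (b), the government's expected payoff from letting $h$ is also continuous in the plan. The weighted values of an informed and an uninformed firm solve
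\begin{align*}
I_h(v)&=\max\{B_h(v),\ \delta\E_r I_{hr}(v)\},\\
O_h(s)&=\max\{\E[I_h(V)\mid S=s]-\kappa m_h^{n-1},\ \delta\E_rO_{hr}(s)\},
\end{align*}
where $\E_r$ averages over the next reserve price. Because of discounting, these values are continuous, in the uniform norm, in the plan and the government's strategy. The government's optimal continuation values are continuous for the same reason.

To each pair of a plan and a government strategy, assign all pairs that, at every $h$, put no mass on an action that is strictly suboptimal according to these values. This set is non-empty and convex. Its graph is closed, since each condition sets to zero the integral of a weak-$*$ continuous mass against a uniformly convergent loss. The Kakutani--Fan--Glicksberg theorem gives a fixed point. With the bids described above, it is an equilibrium.
\end{proof}

We prove Theorem \ref{t:precise} through five lemmas. Fix an equilibrium. The letter $C$ denotes constants that depend only on $(n,F,\kappa,w)$. The upper bounds in the theorem are trivial when $\xi$ is bounded away from zero, so we assume that $\xi$ is small. We use $\eta$ only as an upper bound on the noise. We may thus assume $\eta>0$ and obtain the case $\eta=0$ as a limit. Put
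\[
\varepsilon\coloneqq\sqrt{1-\delta},\qquad\Delta\coloneqq\sqrt\eta,\qquad Y\coloneqq1-F(V_{(1)}).
\]

Consider an \emph{auxiliary firm} that knows its cost $v\in\mathbb R$, pays $\kappa$ only when it bids, and faces $n-1$ equilibrium rivals. Its weighted value just before $r_t$ is announced satisfies
\[
U_t(v)=\E_{r_t}\max\{B_t(v)-\kappa m_t^{n-1},\ \delta U_{t+1}(v)\}.
\]
The function $U_t$ is non-negative, non-increasing, convex, and $1$-Lipschitz, with $U_t(w)=0$. The auxiliary firm's loss from bidding at date $t$ is
\[
\Gamma_t(v)\coloneqq\big(\delta U_{t+1}(v)-B_t(v)+\kappa m_t^{n-1}\big)^+.
\]
It is optimal for this firm to bid on the first date with $\Gamma_t(v)=0$.

\begin{lemma}\label{l:skim}
Fix any $r_0,\ldots,r_t$ and any $v$. The probability that the optimal bid for cost $v$ wins at date $t$, although some rival has a cost below $v-2\Delta$, is at most
\[
\big(2\Gamma_t(v)+(n+1)\eta\, x_t(v)\big)/\Delta .
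\]
Here winning includes the event that no rival has bid earlier.
\end{lemma}

\begin{proof}
Write $x=x_t(v)$, $Q=Q_t\leq x$, and $\Gamma=\Gamma_t(v)$. If $Q=0$, the probability is zero, so let $Q>0$. Consider a firm that has not bid by the end of date $t$, and let $X$ be its expected cost given its information at that point. Let $q\coloneqq\delta^{\tau-t}\one(\text{it wins})$. Expectations below condition on its information and on the failure of letting $t$.

The auxiliary firm can imitate this firm's continuation strategy, using a simulated cost and paying $\kappa$ when it bids. The firm's weighted payoff from waiting is therefore at most $\delta U_{t+1}(v)+Q\E[q(v-V)]$, plus $\kappa Q$ if it has already entered. It could instead have submitted the optimal bid for cost $v$. This yields $B_t(v)+x(v-X)$, less $\kappa m_t^{n-1}$ if it has not entered. In both cases, the optimality of waiting gives
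\[
x(v-X)\leq\Gamma+Q\E[q(v-V)]\leq\Gamma+Q\E[q](v-X)+Q\eta.
\]
Call the firm \emph{strong} if $X\leq v-\Delta$. A strong firm thus satisfies $(x-Q\E[q])\Delta\leq\Gamma+x\eta$.

Let $p$ be the probability, conditional on failure, that at least one of $n-1$ firms is strong. Suppose that $p>0$. At most one firm wins, so by symmetry the average of $\E[q]$ over strong firms is at most $1-p/2$. Hence
\[
(x-Q)+Qp\leq2(x-Q+Qp/2)\leq2(\Gamma+x\eta)/\Delta.
\]
The left side bounds the probability that the bid for cost $v$ wins and some rival is strong. If $p=0$, that probability is zero.

It remains to consider the event that the bid wins, no rival is strong, and some rival has $V<v-2\Delta$. That rival did not bid and has $X-V>\Delta$. Conditional on the rivals' information and actions, Markov's inequality bounds the probability of this by $\eta/\Delta$ for each rival. The event thus has probability at most $(n-1)x\eta/\Delta$.
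\end{proof}

Let $\beta(y)$ be the expected minimum of $n-1$ independent costs, each conditioned on $1-F(V)\leq y$. The function $\beta$ is decreasing, and $\E[V_{(2)}\mid Y]=\beta(Y)$.

\begin{lemma}\label{l:stall}
There is a constant $C_0$ such that, for any $r_0,\ldots,r_t$ with $m_{t+1}>0$,
\[
r_t\leq\kappa(m_t/m_{t+1})^{n-1}+\beta(m_{t+1})+C_0\Delta.
\]
\end{lemma}

\begin{proof}
Let $M$ be the lowest cost of $n-1$ rivals, conditional on none having bid by the end of date $t$. From date $t+1$ on, an auxiliary firm with cost $u$ bids only when its loss $\Gamma$ is zero. By Lemma \ref{l:skim}, its weighted probability of winning is at most $Q_t(\Pr[M\geq u-2\Delta]+(n+1)\Delta)$. By the envelope theorem, this bounds $-U_{t+1}'(u)$. Integrating from $v\in[\vl,\vh]$ to $w$ gives
\[
U_{t+1}(v)\leq Q_t\big(\E(M-v)^++C\Delta\big).
\]

Take a firm that has not bid by the end of date $t$, with information $\mathcal I$ and expected cost $X$. Its weighted payoff from waiting is at most $\E[U_{t+1}(V)\mid\mathcal I]$, plus $\kappa Q_t$ if it has entered. It could have bid $r_t$. Therefore $Q_t(r_t-X)-\kappa m_t^{n-1}\leq\E[U_{t+1}(V)\mid\mathcal I]$, and so
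\[
r_t\leq\kappa(m_t/m_{t+1})^{n-1}+\E[M]+\E[(V-M)^+\mid\mathcal I]+C\Delta.
\]
Let $\underline X$ be the essential infimum of $X$ among such firms. We have $(V-M)^+\leq(V-\underline X)^++\sum_j(\underline X-V_j)^+$, and each rival's term has expectation at most $\eta$. Choosing $\mathcal I$ with $X\leq\underline X+\eta$ gives $\E[(V-M)^+\mid\mathcal I]\leq(n+1)\eta$. Finally, $\E[M]\leq\beta(m_{t+1})$, because among events of probability $m_{t+1}$ the upper tail gives the stochastically highest costs.
\end{proof}

Define $\pi(m)\coloneqq w-\kappa-\E[V_{(2)}\mid Y\leq m]$, and note that $\pi(m)\geq\gamma$.

\begin{lemma}\label{l:floor}
After any history with $m_t=m>0$, the government's continuation payoff, conditional on letting $t$ being held, is at least $\pi(m)-C\xi$.
\end{lemma}

\begin{proof}
Let $y_j\coloneqq m(1+\varepsilon)^{-j/(n-1)}$. At date $t+j$, let the government announce the smallest $\hat r_j\in\mathcal R$ that exceeds
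\[
\kappa(1+\varepsilon)+\beta(y_{j+1})+C_0\Delta.
\]
This price exists when $\xi$ is small, and it is non-decreasing in $j$. Under this deviation, $m_{t+j}\leq y_j$ for all $j$. Indeed, if $m_{t+j}\leq y_j$ and $m_{t+j+1}>y_{j+1}$, then $\hat r_j$ violates Lemma \ref{l:stall}.

Condition on $Y\leq m$, and define $j^*$ by $y_{j^*+1}<Y\leq y_{j^*}$. Then $\Pr[j^*\geq j]=(y_j/m)^n$, so the number of further failures is stochastically smaller than $j^*$. Since $\delta^j(w-\hat r_j)$ is non-increasing, the deviation yields at least
\[
\E[\delta^{j^*}(w-\hat r_{j^*})]\geq w-\E[\hat r_{j^*}]-w\varepsilon^2\E[j^*].
\]
We have $\E[j^*]\leq\sum_{j\geq1}(1+\varepsilon)^{-j}=1/\varepsilon$. Also, $(y_{j^*+1}/Y)^{n-1}\geq1/(1+\varepsilon)$ implies that $\beta(y_{j^*+1})\leq\beta(Y)+\varepsilon(\vh-\vl)$. Hence $\E[\hat r_{j^*}]\leq\kappa+\E[V_{(2)}\mid Y\leq m]+C\xi$.
\end{proof}

Call a random date $T$ \emph{predictable} if the event $T=t$ is determined by $r_0,\ldots,r_{t-1}$. Let $\mathcal M\coloneqq\{\tau<\infty,\ V^*>V_{(1)}+2\Delta\}$, and define
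\[
\varphi_m(v)\coloneqq w-\kappa-v-\frac{m-1+F(v)}{f(v)}.
\]
These functions are bounded and Lipschitz on $[\vl,\vh]$, uniformly in $m\in[0,1]$.

\begin{lemma}\label{l:account}
On the equilibrium path,
\begin{equation}\label{eq:misorder}
W\geq\E[\delta^\tau(w-V^*-\kappa N)]-n\eta,\qquad \E[\delta^\tau;\mathcal M]\leq C\Delta.
\end{equation}
Moreover, for every predictable $T$,
\begin{equation}\label{eq:ceiling}
\E[\delta^\tau(w-b^*);\tau\geq T]\leq\E\big[\delta^\tau\big(\varphi_{m_T}(V_{(1)})-\kappa(N-1)\big);\tau\geq T\big]+C\Delta.
\end{equation}
\end{lemma}

\begin{proof}
Define a firm's \emph{adjusted} payoff by charging $\kappa$ when it bids instead of when it enters. The firm can follow the auxiliary firm's policy for cost $\E[V\mid S]$, entering only in order to bid and ignoring what it learns. Since $U_0$ is $1$-Lipschitz,
\[
\E[U_0(V)]-\eta\leq\text{equilibrium payoff}\leq\text{adjusted payoff}\leq\E[U_0(V)].
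\]
Summing over firms gives the first inequality in \eqref{eq:misorder}.

By the Bellman equation, $\E[U_0(V)]$ minus the adjusted payoff is the expected discounted sum of the one-period losses that the firm's decisions to bid or wait would cause the auxiliary firm with cost $V$. These losses are non-negative, and their expected discounted sum is at most $\eta$. In particular, $\E[\delta^{t_i}\Gamma_{t_i}(V_i)]\leq\eta$. Applying Lemma \ref{l:skim} to each firm's bid gives the second inequality in \eqref{eq:misorder}.

For \eqref{eq:ceiling}, condition on $T<\infty$ and on the earlier reserve prices. Given $V_i=u$, let $a(u)$ be the probability that $t_i\geq T$. Let $h(u)$ be the firm's expected adjusted payoff from date $T$ on, and let $q(u)$ be its probability of winning from date $T$ on. Both are discounted to date $T$ and count as zero when $\tau<T$. Put
\[
\ell(u)\coloneqq a(u)U_T(u)-h(u)\geq0,\qquad\bar\ell\coloneqq\int\ell\,dF.
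\]
Since $\bar\ell$ collects the one-period losses from date $T$ on, $\E[\delta^T\bar\ell]\leq\eta$.

An auxiliary firm with cost $u-\Delta$ can imitate a firm with cost $u$, so $a(u)U_T(u-\Delta)\geq h(u)+\Delta q(u)$. It follows that $\Delta q(u)\leq U_T(u-\Delta)-U_T(u)+\ell(u)$. Integrating over $[v,\vh]$ gives
\[
U_T(v)\geq\int_v^{\vh}q(u)du-\Delta-\bar\ell/(\Delta\fl).
\]
Multiply by $a(v)$, integrate against $F$, and use $\int_{\vl}^ua\,dF\geq m_T-1+F(u)$:
\[
\int h\,dF\geq\int_{\vl}^{\vh}q(u)\big(m_T-1+F(u)\big)du-\Delta-C\bar\ell/\Delta.
\]
At the award, the government's payoff and the firms' adjusted payoffs sum to $w-V^*-\kappa N$. Multiplying the last display by $n\delta^T$, taking expectations, and subtracting gives \eqref{eq:ceiling} with $V^*$ in place of $V_{(1)}$. By \eqref{eq:misorder}, replacing $V^*$ with $V_{(1)}$ changes the right side by at most $C\Delta$.
\end{proof}

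Conditional on the path of reserve prices, let $z_t$ be the probability that exactly one of the events $\{\tau\geq t\}$ and $\{Y\leq m_t\}$ occurs.

\begin{lemma}\label{l:sort}
For every predictable $T$,
\[
\E[\delta^Tz_T]+\E\sum_{t\geq1}(\delta^{t-1}-\delta^t)z_t\leq C\sqrt\Delta.
\]
\end{lemma}

\begin{proof}
Fix the path and a date $t$. The events $K_i\coloneqq\{t_i\geq t\}$ and $L_i\coloneqq\{1-F(V_i)\leq m_t\}$ both have probability $m_t$. Let $\nu\coloneqq\Pr[K_i\setminus L_i]=\Pr[L_i\setminus K_i]$. Then $z_t\leq2n\nu m_t^{n-1}$.

With probability at least $\nu^2m_t^{n-2}/2$, firm 1 is in $L_1\setminus K_1$ with $1-F(V_1)\leq m_t-\nu/2$, firm 2 is in $K_2\setminus L_2$, and every other firm is in $K_i$. Firm 1 then wins before date $t$, and $V_1-V_2>\nu/(2\fh)$. If $\nu\geq4\fh\Delta$, this event lies in $\mathcal M$. Whether or not $\nu\geq4\fh\Delta$, we obtain
\[
z_t^2\leq C\big(\Delta^2+\Pr[\mathcal M,\ \tau<t\mid\text{path}]\big).
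\]
On $\{\tau<T\}$ we have $\delta^T\leq\delta^\tau$, and in general $\sum_{t>\tau}(\delta^{t-1}-\delta^t)=\delta^\tau$. Both terms in the lemma are thus bounded by the Cauchy--Schwarz inequality and \eqref{eq:misorder}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:precise}]
For $m'\leq m$, let $G(m,m')\coloneqq\E[\varphi_m(V_{(1)});Y\leq m']$. We have
\[
\E[V_{(2)}-V_{(1)};Y\leq m]=n\int_{\vl}^{\vh}(m-1+F(v))^+(1-F(v))^{n-1}dv,
\]
and hence $G(m,m)=m^n\pi(m)$. Since $\varphi_m=\varphi_{m'}-(m-m')/f$,
\begin{equation}\label{eq:G}
G(m,m')\geq(m')^n\big(\gamma-(m-m')/\fl\big).
\end{equation}

Let $T$ be predictable. By Lemma \ref{l:floor}, the left side of \eqref{eq:ceiling} is at least $\E[\delta^TG(m_T,m_T)]-C\xi$. In the term involving $\varphi$ on the right side, write
\[
\delta^\tau\one(\tau\geq T)=\delta^T\one(\tau\geq T)-\sum_{t>T}(\delta^{t-1}-\delta^t)\one(\tau\geq t).
\]
By Lemma \ref{l:sort}, replacing each event $\{\tau\geq t\}$ with $\{Y\leq m_t\}$ causes a total error of at most $C\xi$. Costs are independent of the path of reserve prices, so the terms $\E[\delta^TG(m_T,m_T)]$ cancel. This leaves
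\begin{equation}\label{eq:key}
\E\sum_{t>T}(\delta^{t-1}-\delta^t)G(m_T,m_t)+\kappa\E[\delta^\tau(N-1);\tau\geq T]\leq C\xi.
\end{equation}

Let $\alpha\coloneqq\gamma\fl/2$, and define
\[
d_k\coloneqq\E\sum_{t\geq1}(\delta^{t-1}-\delta^t)\,m_t^n\,\one(m_t\leq k\alpha),\qquad k=0,1,\ldots
\]
Then $d_0=0$. Apply \eqref{eq:key} with $T$ the first date on which $m_t\leq(k+1)\alpha$. For $t>T$, \eqref{eq:G} gives $G(m_T,m_t)\geq\gamma m_t^n/2$ if $m_t>k\alpha$, and $G(m_T,m_t)\geq-m_t^n/\fl$ otherwise. Date $T$ itself contributes at most $1-\delta$ to $d_{k+1}$. Therefore
\[
\frac\gamma2\big(d_{k+1}-d_k-(1-\delta)\big)\leq C\xi+d_k/\fl .
\]
After $\lceil1/\alpha\rceil$ steps, we obtain $d\coloneqq\E[1-\delta^\tau]\leq C\xi$. Inequality \eqref{eq:key} with $T=0$ then gives $\omega\coloneqq\E[\delta^\tau(N-1)]\leq C\xi$.

Part (c) follows, since $\Pr[\tau<\infty,\ N=1]\geq1-d-\omega$. The upper bound in (a) follows from \eqref{eq:misorder}. Part (b) follows from Lemma \ref{l:floor} and from \eqref{eq:ceiling} with $T=0$, because $\E[\varphi_1(V_{(1)})]=\pi(1)$.

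For the remaining claims, let $p_t$ be the probability that letting $t$ succeeds, given that it is held and given the reserve prices. Three groups of $\lfloor n/2\rfloor$ firms cover all firms, so any one such group contains a bidder with probability at least $p_t/3$. Taking two disjoint groups shows that two or more firms bid with probability at least $p_t^2/9$. Thus $\E\sum_t\delta^tm_t^np_t^2\leq9\omega$. Also, $\E\sum_t\delta^tm_t^n\leq1+d/\varepsilon^2$. By the Cauchy--Schwarz inequality, for $k\leq\infty$,
\[
\E[\delta^\tau;\tau<k]^2=\Big(\E\sum_{t<k}\delta^tm_t^np_t\Big)^2\leq9\omega\min\{k,\ 1+d/\varepsilon^2\}.
\]
Hence $\Pr[\tau<k]\leq d+3\sqrt{k\omega}$, which proves (d). The last display does not require $\xi$ to be small. With $k=\infty$, it shows that $d\leq\varepsilon/2$ implies $\omega\geq\varepsilon/54$. Every bidder has entered by date $\tau$, so $W^*-W\geq\gamma d+\kappa\omega$. This proves the lower bound in (a).
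\end{proof}

\begin{proof}[Proof of Proposition \ref{p:example}]
Suppose that the government announces $r_0=w$, and let $p$ be the probability of entry at date $0$. If $Q_0>0$, an entrant gets at least $Q_0(w-v)$ by bidding and at most $\delta Q_0(w-v)$ by waiting. If $Q_0=0$, all firms bid. In both cases every entrant bids, so $A_0(v)=pF(v)$. Entering yields
\[
\E[B_0(V)]-1/8=(1-p)(w-5/8)+p/24,
\]
whereas waiting yields at most $\delta(1-p)(w-5/8)$. Hence $p=1$, and every equilibrium has $\Pi\geq w-\E[V_{(2)}]=w-2/3$.

Whenever a firm enters, its cost is uniform, and its continuation payoff at cost $1$ is non-negative. The envelope theorem then gives $\E[\delta^\tau b^*]\geq\E[2\delta^\tau V^*]$. Therefore
\[
\Pi\leq\E[\delta^\tau(w-2V^*)]\leq\E[w-2V_{(1)}]=w-2/3.
\]
Equality forces $\tau=0$ and $V^*=V_{(1)}$ almost surely, so both firms enter at date $0$. Expected completion and entry costs are $1/3+1/4=14/24$. If instead firm 2 entered only when $V_1>1/2$, they would be $17/48+3/16=13/24$.
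\end{proof}

\begin{proof}[Proof of Theorem \ref{t:large}]
We first show that, for $r\in[0,w]$, $k\in[\kappa/2,\kappa]$, and $\zeta\geq0$,
\begin{equation}\label{eq:shift}
\Psi(r+4w\zeta/\kappa,\ k+\zeta)\geq\Psi(r,k).
\end{equation}
This is trivial if $\Psi(r,k)=0$. Otherwise, the maximizer satisfies $\mu k<\min\{w,\ w\mu F_0(r)\}$. For $v\geq r$, it follows that $1-e^{-\mu F_0(v)}\geq1-e^{-\mu k/w}\geq\mu\kappa/(4w)$. The increase in $r$ thus covers the additional cost $\mu\zeta$.

\emph{Part (a).} Let $n$ be large, and put $\chi\coloneqq4w^2/(n\kappa)$ and $r\coloneqq r^*-\chi$. Since $r^*>\sigma$, we have $r>0$. Let $M_t$ be the lowest cost among the firms that enter at date $t$, with $M_t=\infty$ if there are none. Condition on the reserve prices and on letting $t$ being held. Each firm then enters independently with some probability $p$, and it enters with a cost of at most $v$ with probability at most $pF_0(v)$. Define
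\[
s_t\coloneqq\E(r-M_t)^+-np\kappa.
\]
If $np\kappa\geq w$, then $s_t\leq0$. Otherwise, put $\mu\coloneqq-n\ln(1-p)$. Then $np\kappa\geq\mu(1-p)\kappa\geq\mu(\kappa-w/n)$, and
\begin{equation}\label{eq:M}
\Pr[M_t\leq v]\leq1-(1-pF_0(v))^n\leq1-e^{-\mu F_0(v)}.
\end{equation}
In both cases, $s_t\leq\Psi(r,\kappa-w/n)\leq(1-\delta)J$ by \eqref{eq:shift} and \eqref{eq:J}. The winner entered at some date $t\leq\tau$, so
\begin{equation}\label{eq:recall}
\delta^\tau(r-V^*)\leq\sum_{t\leq\tau}\delta^t(r-M_t)^+.
\end{equation}
Using $w=r+\chi+\delta J$, we conclude that
\[
W\leq\chi+\E\Big[\delta^{\tau+1}J+\sum_{t\leq\tau}\delta^ts_t\Big]\leq\chi+J.
\]

\emph{Part (b).} Consider any letting, on or off the equilibrium path, with $m_t\geq1-(\ln n)/n$. Put $a(v)\coloneqq A_t(v)/m_t$ and $\lambda\coloneqq n^{-1/2}$. Conditional on the letting being held, the firms' continuation payoffs are non-negative and sum to at most $w$ in expectation. Each firm thus expects at most $w/n$. A firm with $S\leq\lambda$ can enter, if it has not already done so, and bid whenever $V\leq r_t$. Moreover,
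\[
\Pr[t_i\geq t,\ S_i\leq\lambda,\ V_i\leq v]\geq\lambda F(v\mid\lambda)-(1-m_t).
\]
Proposition \ref{p:basic}(a) therefore gives
\[
\frac wn\geq\int_0^{r_t}\Big(\lambda F(v\mid\lambda)-\frac{\ln n}{n}\Big)(1-a(v))^{n-1}dv-\lambda\kappa.
\]
Rearranging,
\begin{equation}\label{eq:free}
\int_0^{r_t}F_0(v)(1-a(v))^{n-1}dv\leq\kappa+\zeta_n,
\end{equation}
where $\zeta_n\coloneqq\int_0^w(F_0(v)-F(v\mid\lambda))dv+w(1+\ln n)/\sqrt n\to0$.

For $0\leq y\leq n$, convexity gives $e^{-y}\geq(1-y/n)^n\geq(1-a)^n+(na-y)(1-a)^{n-1}$. Hence
\[
\Pr[\mathrm{Bin}(n,a)\geq2]\geq1-e^{-y}-y(1-a)^{n-1}.
\]
Take $y=\mu F_0(v)$, where $\mu\leq w/\kappa\leq n$ is the maximizer in $\Psi(r_t,\kappa+\zeta_n)$, and integrate. By \eqref{eq:free}, the saving in \eqref{eq:saving} is at least $\Psi(r_t,\kappa+\zeta_n)$.

Let $\chi'\coloneqq4w\zeta_n/\kappa$. Suppose that the government announces, at every date, the smallest price in $\mathcal R$ that is at least $r^*+\chi'$. Because $\Psi$ is $1$-Lipschitz in $r$, \eqref{eq:J} gives $J\geq\Psi(w,\kappa)$. Thus $\delta J$ is bounded away from zero, and this price exists for large $n$. Let $T$ be the first date with $m_t<1-(\ln n)/n$, so that $\delta^Tm_T^n\leq1/n$. At each letting before $T$, the saving is at least $(1-\delta)J$ by \eqref{eq:shift}. In addition, $w$ exceeds the reserve price by at least $\delta J-\chi'-g$. Later lettings yield non-negative payoffs. Therefore
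\begin{align*}
\Pi&\geq\sum_{t<T}\delta^t\big((1-\delta)Jm_t^n+\delta J(m_t^n-m_{t+1}^n)\big)-\chi'-g\\
&=J(1-\delta^Tm_T^n)-\chi'-g\ \geq\ J-w/n-\chi'-g.
\end{align*}
Since $\Pi\leq W$, part (a) completes the argument.

\emph{Part (c).} By (b), the expected slack in each inequality used for (a) tends to zero. We use the notation of (a) and condition on $r_0$, so that limits are in probability. First, $s_0\to\Psi(r^*,\kappa)>0$. Strict concavity gives $\mu\to\mu^*$, and the gap between the two ends of \eqref{eq:M}, integrated over $[0,r]$, tends to zero. By monotonicity, $\Pr[M_0\leq v]\to1-e^{-\mu^*F_0(v)}$ at each continuity point $v<r^*$. For $v>r^*$, \eqref{eq:M} gives the corresponding upper bound.

Second, the slack in \eqref{eq:recall} is at least $(M_0-r)^+$ when $\tau=0$, and at least $(1-\delta)(r-M_0)^+$ when $\tau>0$. For every $\iota>0$, the events $\{\tau=0,\ M_0>r^*+\iota\}$ and $\{\tau>0,\ M_0\leq r^*-\iota\}$ thus have vanishing probability. Continuity of $F_0$ at $r^*$ gives $\Pr[\tau=0\mid r_0]\to1-e^{-\mu^*F_0(r^*)}$. Given $r_0$, the number of bids is binomial, so the Poisson limit follows.

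\emph{Equation \eqref{eq:sqrt}.} The first-order condition for $\mu^*$ is $\int_0^{r^*}F_0e^{-\mu^*F_0}dv=\kappa$. As $\delta\uparrow1$, we have $\Psi(r^*,\kappa)\to0$. Hence $r^*\to\sigma$ from above, $\mu^*\to0$, and $J\to w-\sigma$. Substituting the first-order condition into \eqref{eq:J} gives
\[
(1-\delta)J=\int_0^{r^*}\big(1-(1+\mu^*F_0)e^{-\mu^*F_0}\big)dv\sim(\mu^*)^2D/2.
\]
The first-order condition also gives $(r^*-\sigma)F_0(\sigma)\sim\mu^*D$. Finally, $w-\sigma-J=r^*-\sigma-(1-\delta)J$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:requirement}]
\emph{Part (a).} Let $X_i\coloneqq\E[V_i\mid S_i]$ and $a\coloneqq\kappa/4$, so that $\eta\leq a$. Define
\begin{align*}
H&\coloneqq\E\sum_i\delta^{e_i},& H(x)&\coloneqq\E\sum_i\delta^{e_i}\one(X_i>x),\\
P(b)&\coloneqq\E[\delta^\tau;b^*>b],& I(b)&\coloneqq\E[\delta^\tau(b^*-b)^+]=\int_b^wP(u)du.
\end{align*}
Given $S_i$, the cost $V_i$ is independent of the entry date $e_i$.

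Fix $b\in[0,w]$. A winner with $X_i>b-2a$ earns at most $(b^*-b)^++2a+|X_i-V_i|$. Such firms can stay out, so $\kappa H(b-2a)\leq I(b)+(2a+\eta)H(b-2a)$. Hence
\begin{equation}\label{eq:IR}
H(b-2a)\leq I(b)/a.
\end{equation}

Next we use a uniform deviation, as in \citet{BBM}. Whenever $V_i\leq b-a$, let firm $i$ replace each of its bids above $b$ with $b$ and otherwise behave as before. Failed bids stay sealed, so the award date is unchanged. If $b^*>b$, the deviating firm wins at price $b$. It loses $b^*-b$ if it was the winner, and gains at least $a$ if it was a losing bidder. If $b^*\leq b$, it loses nothing. No firm gains from this deviation, so summing over firms gives
\[
I(b)\geq a\E[\delta^\tau;\ b^*>b\text{ and some losing bidder has }V_i\leq b-a].
\]
Every award has a losing bidder. By Markov's inequality, the discounted expected number of entrants with $V_i>b-a$ is at most $H(b-2a)+\eta H/a$. Thus $I(b)\geq a(P(b)-H(b-2a)-\eta H/a)$. With \eqref{eq:IR},
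\[
P(b)\leq2I(b)/a+\eta H/a.
\]
Since $I'=-P$ almost everywhere and $I(w)=0$, Gr\"onwall's inequality gives $I(0)\leq\eta He^{8w/\kappa}/2\leq\kappa H/2$. Firms must recover their entry costs, so $\kappa H\leq I(0)$. Therefore $H=0$.

\emph{Part (b).} Write $V_i=F^{-1}(u_i\mid S_i)$, where the $u_i$ are i.i.d.\ uniform and independent of the signals. Then $V_i\geq F_0^{-1}(u_i)$. Order the entrants by entry date, breaking ties by index. For the $k$th entrant, let $Z_k\coloneqq F_0^{-1}(u_i)$ and $\theta_k\coloneqq\delta^{e_i}$. If there is no $k$th entrant, let $\theta_k=0$ and draw $Z_k$ independently from $F_0$. Given $\theta_1,\ldots,\theta_k$ and $Z_1,\ldots,Z_{k-1}$, the variable $Z_k$ has distribution $F_0$.

An award requires two entrants, so $\delta^\tau\leq\theta_2$. Also, $\delta^\tau\leq\theta_k$ if the $k$th entrant wins. Hence
\[
\delta^\tau(w-V^*)\leq\theta_2\big(w-\min\{Z_1,Z_2,\sigma\}\big)+\sum_{k\geq3}\theta_k(\sigma-Z_k)^+.
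\]
As in the option argument of \citet{KWW}, the identity $\E(\sigma-Z_k)^+=\kappa$ shows that the last sum cancels, in expectation, the entry costs of all entrants after the second. Let $\Lambda(z)\coloneqq w-\kappa-\E\min\{z,Z_2,\sigma\}$, and note that $\Lambda(z)\geq w-\sigma>0$. Since $\theta_2\leq\theta_1$,
\[
W\leq\E[\theta_2\Lambda(Z_1)]-\kappa\E[\theta_1]\leq\E[\theta_1]\big(\E[\Lambda(Z_1)]-\kappa\big)=\E[\theta_1](w-\sigma-D).
\]
The last equality uses $\E\min\{Z_1,Z_2,\sigma\}=\sigma-2\kappa+D$.
\end{proof}

\end{document}
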